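\documentclass[11pt]{article}
\usepackage{fullpage,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\qed}{\hfill $\Box$}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\qed\par\medskip}
\newenvironment{proofof}[1]{\par\noindent{\bf Proof of #1.}}{\qed\par\medskip}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\mas}{\mathtt{mas}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf From Independence to Acyclicity:\\ The Regret of Exp3 on Every Directed Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exponential weights for $K$-armed bandits with a directed observability graph $G$.
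Alon, Cesa-Bianchi, Gentile and Mansour~\cite{ACGM13} bounded the regret of Exp3-SET by
$\sqrt{2\,\mas(G)\,T\ln K}$, where $\mas(G)$ is the size of a largest induced acyclic subgraph, and
expected this bound to be loose. We show that as $T\to\infty$ it is tight on every graph, leading
constant included, up to replacing $\mas(G)$ by $\mas(G)-1$. For every $T\ge K^4$, we show that the
regret under the best tuning is $\Theta\bigl(\sqrt{\mas_T(G)\,T\ln K}\bigr)$, where $\mas_T(G)$ is the
size of a largest induced subgraph with at most $T$ directed walks. The upper bound uses no
exploration. The lower bound allows any learning rate, any fixed exploration distribution and a broad
class of loss estimates, so it also covers Exp3-DOM, Exp3.G and Exp3-IX.
\end{abstract}

\section{Introduction}

Exponential weights is the standard tool for repeatedly choosing among $K$ actions whose losses are set
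by an adversary. When all losses are revealed, its regret over $T$ rounds has the optimal order
$\sqrt{T\ln K}$~\cite{FS97}. When only the loss of the chosen action is revealed, the same rule applied
to loss estimates gives Exp3~\cite{ACFS02}, which is within a factor of order $\sqrt{\ln K}$ of the
optimal rate $\sqrt{KT}$~\cite{AB09}. Mannor and Shamir~\cite{MS11} joined the two cases through a graph
$G$ on the actions, in which playing an action also reveals the losses of its out-neighbors. For
undirected graphs and large $T$, exponential weights is again within $\sqrt{\ln K}$ of a lower bound of
order $\sqrt{\alpha(G)T}$, where $\alpha(G)$ is the independence number.

For directed graphs, Alon, Cesa-Bianchi, Gentile and Mansour~\cite{ACGM13} analyzed two algorithms.
The first, Exp3-SET, does no exploration, and has regret at most
\begin{equation}\label{e:old}
\sqrt{2\,\mas(G)\,T\ln K}
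\end{equation}
(Corollary~4 therein). On a total order we have $\alpha(G)=1$ and $\mas(G)=K$, so (\ref{e:old}) gives no
credit for the side observations. Those authors regarded the bound as loose, and asked which graph
parameter should replace $\mas(G)$. Their second algorithm, Exp3-DOM, explores a dominating set. Its
bound depends on $\alpha(G)$, but has an extra factor $\sqrt{\ln(KT)}$ (Corollary~8 therein). The same
factor appears in the later bounds for Exp3-IX~\cite{KNVM14}, which biases the estimates, and for
Exp3.G~\cite{ACDK15}, which explores uniformly. Zimmert and Lattimore~\cite{ZL19} obtained
$\mathcal{O}\bigl(\sqrt{\alpha(G)T\ln^3K}\bigr)$ by moving from exponential weights to the Tsallis
entropy. Further work has sharpened the minimax rate for undirected graphs~\cite{EECC23} and for short
horizons~\cite{KC23}. To our knowledge, it has remained open whether (\ref{e:old}) can be improved for
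Exp3-SET, and whether the factor $\sqrt{\ln T}$ belongs to the other three algorithms or only to their
analyses.

Our main result answers both questions. Let $\mas_T(G)$ be the size of a largest set of nodes that
induces at most $T$ directed walks. As $T$ grows from $K$ to $2^K$, this number moves within
$[\alpha(G),\mas(G)]$ and ends at $\mas(G)$. For every directed graph and every $T\ge K^4$, the
worst-case regret of the best tuned Exp3-SET is
\[
\Theta\Bigl(\sqrt{\mas_T(G)\,T\ln K}\Bigr)
\]
with absolute constants, and no choice of the parameters of Exp3-DOM, Exp3.G or Exp3-IX does better.
Since $\mas_T(G)=\mathcal{O}(\alpha(G)\ln T)$, Exp3-SET already has the guarantee for which those
algorithms were designed. For expected regret at these horizons, their exploration is neither needed nor
helpful.

We also determine the leading constant. As $T\to\infty$, the regret of Exp3-SET is at least
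$(1-o(1))\sqrt{2(\mas(G)-1)\,T\ln K}$ on every graph. For learning rates of order $1/\sqrt T$, one loss
vector, repeated in every round, is enough to force this. On every acyclic graph the regret is
asymptotic to $\sqrt{2(K-1)\,T\ln K}$, exactly as if there were no side observations.

Acyclic graphs are common. The route selection problem of~\cite{ACGM13}, where a route reveals the
costs of its sub-routes, is one example. Another is any choice of a threshold that reveals the outcome
of all lower thresholds, which gives a total order. There, in the long run, exponential weights is worse
than the algorithm of~\cite{ZL19} by a factor $\Omega(\sqrt K/\ln K)$. For large $K$ it is even worse
than an optimal bandit algorithm that discards the side observations.

Our lower bounds concern a class of algorithms, and by~\cite{ZL19} they cannot hold for all algorithms.
The closest results of this kind that we know are due to Gravin, Peres and Sivan~\cite{GPS17}, who
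showed that the analysis of exponential weights is tight in the expert setting, and to Audibert, Bubeck
and Lugosi~\cite{ABL11}, who showed that the method is suboptimal for combinatorial actions. The
quantity $\mas(G)$ does enter minimax lower bounds in the different problem of contextual bandits with
many contexts~\cite{WHZ24}.

\section{Protocol, algorithms, and graph parameters}\label{s:prel}

The action set is $V=\{1,\dots,K\}$ with $K\ge2$. In round $t$ the adversary chooses a loss vector
$\ell_t\in[0,1]^K$ and a directed graph $G_t$ on $V$ without loops. The player draws $I_t\in V$, pays
$\ell_{I_t,t}$, and sees the losses of the actions in $S_{I_t,t}$, where $S_{j,t}$ consists of $j$ and
its out-neighbors in $G_t$. As in~\cite{ACGM13}, the adversary is nonoblivious, so its choices may
depend on $I_1,\dots,I_{t-1}$. The regret is
\[
\max_{k\in V}\ \E\sum_{t=1}^T\bigl(\ell_{I_t,t}-\ell_{k,t}\bigr)~.
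\]
When $G_t=G$ for all $t$, we write $R_T$ for the supremum of the regret over all adversaries. We write
$\E_t$ for the expectation given everything that precedes the draw of $I_t$, including $G_t$.

Let $\In(i)$ be the set of in-neighbors of $i$. For a distribution $p$ on $V$, let
$q_i(p)=p_i+\sum_{j\in\In(i)}p_j$ be the probability that a draw from $p$ reveals the loss of $i$.

An {\em Exp3 variant} has a learning rate $\eta>0$, an exploration rate $\gamma\in[0,1]$ and a
distribution $u$ on $V$, all of which may depend on $G$ and $T$. It sets
\[
p_{i,t}\ \propto\ \exp\Bigl(-\eta\sum_{s<t}\hl_{i,s}\Bigr)
\qquad\text{and draws $I_t$ from}\qquad \pi_t=(1-\gamma)p_t+\gamma u~.
\]
The estimates $\hl_{i,t}\ge0$ may be any functions of what the player has played and seen such that
\begin{equation}\label{e:est}
\hl_{i,t}=0\ \text{ for } i\notin S_{I_t,t}~,\qquad
\hl_{I_t,t}\ge\tfrac12\,\ell_{I_t,t}~,\qquad
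\E_t\bigl[\hl_{i,t}\bigr]\le\ell_{i,t}~.
\end{equation}
The usual choice $\hl_{i,t}=\ell_{i,t}\Ind{i\in S_{I_t,t}}/(q_i(\pi_t)+\beta)$ satisfies (\ref{e:est})
for all $\beta\in[0,1]$. Exp3-SET is the case $\beta=\gamma=0$, and it needs $G_t$ only after playing.
On a fixed graph and with fixed parameters, Exp3-IX is the case $\gamma=0$, while Exp3.G and Exp3-DOM
have $\beta=0$, with $u$ uniform on $V$ and on a dominating set respectively.

The independence number $\alpha(G)$ is computed ignoring orientations, and $\mas(G)$ is the size of a
largest set of nodes inducing no directed cycle, where two opposite arcs count as a cycle. A {\em walk}
is a nonempty sequence of nodes in which each node has an arc to the next. For $N\ge1$, define
\[
\mas_N(G)=\max\bigl\{|A| \,:\, A\subseteq V \text{ induces a subgraph with at most $N$ walks}\bigr\}~.
\]
A set $A$ induces finitely many walks exactly when it is acyclic. In that case the numbers $z_i$ of
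walks within $A$ that end at $i$ satisfy
\begin{equation}\label{e:walks}
z_i=1+\sum_{j\in A\cap\In(i)}z_j~.
\end{equation}

\begin{fact}\label{f:basic}
For every directed graph $G$ and every $N\ge1$,
\[
\min\{\alpha(G),\lfloor N\rfloor\}\ \le\ \mas_N(G)\ \le\ \min\bigl\{\mas(G),\,2\alpha(G)(1+\log_2N)\bigr\}~.
\]
Moreover, $\mas_N(G)=\mas(G)$ whenever $N\ge2^{\mas(G)}-1$.\footnote{Proofs are collected in the
appendix. We have not optimized absolute constants, except in Theorem~\ref{t:const} and
Corollary~\ref{c:limit}.}
\end{fact}

The {\em total order} has an arc $(j,i)$ whenever $j>i$. Any $n$ of its nodes induce $2^n-1$ walks, so
it has $\mas_N(G)=\min\{K,\lfloor\log_2(N+1)\rfloor\}$.

\section{Upper Bounds without Exploration: Counting Walks}\label{s:upper}

The analysis of Exp3-SET in~\cite{ACGM13} charges each round $\sum_ip_i/q_i(p)$. This overstates the
effect of actions with $q_i(p)\ll\eta$, because a weight cannot drop below zero however large its loss
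estimate is. Taking this into account leads to
\[
Q_\eta(G,p)=\sum_{i\in V}\frac{p_i}{q_i(p)+\eta}~.
\]
Koc\'ak, Neu, Valko and Munos~\cite{KNVM14} reach the same quantity by changing the estimates, and bound
it in terms of $\alpha(G)$. The next lemma determines its maximum on every graph.

\begin{lemma}\label{l:comb}
For every directed graph $G$ and every $\eta\in(0,1]$,
\[
\tfrac12\,\mas_{1/\eta}(G)\ \le\ \max_p\,Q_\eta(G,p)\ \le\ 8\,\mas_{3/\eta}(G)~.
\]
\end{lemma}

\begin{theorem}\label{t:upper}
For adversarially chosen graphs $G_t$ and $\eta\in(0,1]$, the regret of Exp3-SET is at most
\[
\frac{\ln K}{\eta}+8\eta\sum_{t=1}^T\E\bigl[\mas_{3/\eta}(G_t)\bigr]~.
\]
If $\mas_T(G_t)\le m_t$ for constants $m_t$ with sum $M$, then the choice
$\eta=\min\{1,\sqrt{(\ln K)/M}\}$ gives regret at most $9\sqrt{M\ln K}$.
\end{theorem}

By Fact~\ref{f:basic}, if $\alpha(G_t)\le\alpha_t$ then the regret is
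$\mathcal{O}\bigl(\sqrt{\ln K\,\ln(2T)\sum_t\alpha_t}\bigr)$. Given $\sum_t\alpha_t$ for tuning, the
unmodified Exp3-SET therefore matches the guarantee of Exp3-IX and improves on that of Exp3-DOM.

\section{Matching Lower Bounds: The Nonoblivious Setting}\label{s:lower}

From Lemma~\ref{l:comb} we know that some distributions $p$ are costly for the analysis. We now show
that the adversary can hold the player near such a distribution, and that the player then pays the
cost. Only one property of exponential weights is used: while an action goes unobserved, its odds against
a frequently played action with positive loss keep growing.

Fix $G_t=G$. Consider a player that draws $I_t$ from $\pi_t=(1-\gamma_t)p_t+\gamma_tu_t$, where
$\gamma_t\in[0,1]$ and the distributions $p_t>0$ and $u_t$ are functions of its past actions and
observations. We call the player {\em $\eta$-restless with exploration budget $\Gamma$} if it always has
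$\sum_t\gamma_t\le\Gamma$ and
\begin{equation}\label{e:restless}
\frac{p_{i,t+1}}{p_{k,t+1}}\ \ge\ \min\left\{1,\ \frac{p_{i,t}}{p_{k,t}}\,
\exp\bigl(\eta\,\ell_{k,t}\Ind{I_t=k}\bigr)\right\}
\qquad\text{for all $t<T$, $k\in V$, $i\notin S_{I_t,t}$.}
\end{equation}
By (\ref{e:est}), every Exp3 variant is $(\eta/2)$-restless with budget $\gamma T$. The minimum in
(\ref{e:restless}) also accommodates restarts and decreasing learning rates.

\begin{theorem}\label{t:steer}
Let $A\subseteq V$ be an acyclic set of $n+1\ge2$ nodes, with weights $z_i\ge1$ such that
$z_i\ge\sum_{j\in A\cap\In(i)}z_j$ for all $i\in A$ and $\sum_{i\in A}z_i\le N$. If $T\ge2N$, then every
$\eta$-restless player with exploration budget $\Gamma$ satisfies
\[
R_T+\Gamma\ \ge\ 2^{-15}\,T\,\min\{\eta n,\ 1/N\}~.
\]
\end{theorem}

By (\ref{e:walks}), any set inducing at most $N$ walks has such weights. The adversary fixes a target
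distribution $y$ that puts most of its mass on a sink $k$ of $A$, and spreads the rest in proportion to
the weights. It gives loss $1/2$ to $k$. Every other action gets loss $1$ when its probability is above
target, and loss $0$ otherwise. The player then pays for its distance from $y$ in every round. If it
stays near $y$, action $i$ goes unobserved for stretches of about $1/y_i$ rounds, and during each
stretch (\ref{e:restless}) moves $p_{i,t}$ by about $\eta$. So each of the $n$ light actions contributes
about $\eta$ to the distance, however light it is.

Combining this with the cost of learning too slowly gives our main result. We leave out the complete
graph, where every action reveals all losses and the rate $\sqrt{T\ln K}$ is classical.

\begin{theorem}\label{t:main}
Let $G$ be any directed graph that is not complete, and let $T\ge K^4$. Every Exp3 variant satisfies
\[
R_T\ \ge\ 2^{-23}\sqrt{\mas_T(G)\,T\ln K}~,
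\]
while Exp3-SET, tuned as in Theorem~\ref{t:upper}, satisfies $R_T\le9\sqrt{\mas_T(G)\,T\ln K}$.
\end{theorem}

The parameters used in~\cite{ACGM13} do not determine this rate. To see this, let $G'$ be a disjoint
union of $a$ total orders of size $K/a$. Let $G''$ consist of $K/a$ independent layers of size $a$, with
all arcs from higher to lower layers. Both graphs are acyclic, and both have independence number and
domination number $a$. A set with $n_l$ nodes in the $l$-th order of $G'$ induces $\sum_l(2^{n_l}-1)$
walks. A set with $n_l$ nodes in the $l$-th layer of $G''$ induces $\prod_l(1+n_l)-1$ walks. For
$T\ge K^4$ this gives
\[
\mas_T(G')=\Theta\bigl(\min\{K,\,a\ln T\}\bigr)~,\qquad
\mas_T(G'')=\Theta\Bigl(\min\Bigl\{K,\,\frac{a\ln T}{\ln(1+a)}\Bigr\}\Bigr)~.
\]

The published versions of Exp3-DOM and Exp3-IX tune their parameters online.
Theorem~\ref{t:steer} applies to these versions too.

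\begin{corollary}\label{c:tuned}
Let $G$ be the total order, let $K$ exceed a suitable absolute constant, and let $T\ge16^K$. Then
Exp3-DOM with the greedy dominating set and the doubling trick of~\cite{ACGM13}, and Exp3-IX with the
adaptive parameters of~\cite{KNVM14}, both have $R_T=\Omega\bigl(\sqrt{KT\ln K}\bigr)$.
\end{corollary}

At $T=16^K$ this is $\Omega\bigl(\sqrt{T\ln T\ln K}\bigr)$ on a graph with $\alpha(G)=1$. Hence the
factor $\sqrt{\ln(KT)}$ in Corollary~8 of~\cite{ACGM13} cannot be replaced by a smaller power of
$\ln T$, even at the price of any fixed power of $\ln K$.

\section{Lower Bounds with Constant Losses: The Oblivious Setting}\label{s:const}

The adversary of Section~\ref{s:lower} watches the player closely. We now show that Exp3-SET also moves
to a costly distribution unaided. An action whose loss exceeds the best by a small gap $\Delta$, and
which other actions rarely reveal, keeps a probability of order $\eta/\Delta$. If the gaps grow fast
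enough along an acyclic set, each of its actions is revealed only by much lighter ones, and so behaves
like a separate bandit arm.

\begin{theorem}\label{t:const}
Fix a directed graph $G$ and numbers $0<\tau_0\le\tau_1$ and $\xi>0$. For all sufficiently large $T$ and
every $\eta$ with $\tau_0\le\eta^2T\le\tau_1$, there is a vector $\ell\in[0,1]^K$ such that the regret of
Exp3-SET on $G$ with losses $\ell_1=\dots=\ell_T=\ell$ is at least
\[
\frac{\ln K-\xi}{\eta}+\frac{\eta}{2}\bigl(\mas(G)-1\bigr)T~.
\]
\end{theorem}

For comparison, Corollary~4 of~\cite{ACGM13} gives the upper bound
$\frac{\ln K}{\eta}+\frac\eta2\,\mas(G)\,T$ against every adversary. Both of its terms are thus attained
together, up to one node.

\begin{corollary}\label{c:limit}
Fix $G$, and let $R_T^*$ be the infimum over $\eta$ of the worst-case regret $R_T$ of Exp3-SET. Then
\[
\sqrt{2(\mas(G)-1)\ln K}\ \le\ \liminf_{T\to\infty}\frac{R_T^*}{\sqrt T}\ \le\
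\limsup_{T\to\infty}\frac{R_T^*}{\sqrt T}\ \le\ \sqrt{2\min\{\mas(G),K-1\}\ln K}~.
\]
In particular, $R_T^*/\sqrt T\to\sqrt{2(K-1)\ln K}$ on every acyclic graph.
\end{corollary}

Our proof of Theorem~\ref{t:const} needs $T$ to be a tower of exponentials of height about $K$. If the
graph may change between rounds, constant losses give the same order of regret at a much shorter
horizon.

\begin{theorem}\label{t:obl}
Let $K$ exceed a suitable absolute constant, and let $T\ge K^{32K}$. Let each $G_t$ be obtained from the
total order by moving an independent, uniformly random action of $\{2,\dots,K\}$ to the top. For every
$\eta\le T^{-1/4}$ there is a constant loss vector on which Exp3-SET has regret
$\Omega\bigl(\sqrt{KT\ln K}\bigr)$.\footnote{Larger rates already fail on the complete graph, where
giving loss $1$ alternately to two halves of $V$ causes regret $\Omega(\min\{\eta,1\}T)$.}
\end{theorem}

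Here $\alpha(G_t)=1$ for all $t$, and at $T=K^{32K}$ the regret is $\Omega(\sqrt{T\ln T})$ with fewer
than $\ln T$ actions. So Exp3-SET pays the factor $\sqrt{\ln T}$ against oblivious adversaries as well.

\section{Conclusions and open questions}

We have characterized the regret of the Exp3 family on every directed observability graph through the
number of walks in its induced subgraphs. The independence number describes this regret to within a
factor $\sqrt{\ln K\ln T}$, and the maximum acyclic subgraph describes it in the limit. The following
questions remain open.
\begin{enumerate}
\item Theorem~\ref{t:main} uses a nonoblivious adversary. On a fixed graph, how fast does the regret
against oblivious adversaries approach the value in Theorem~\ref{t:const}?
\item For $T<K^4$ our lower bound need not match Theorem~\ref{t:upper}, and exploring a dominating set
is known to beat $\sqrt{\alpha(G)T}$ on some graphs~\cite{KC23}. What is the regret of Exp3-SET there?
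\item For graphs with cycles, Corollary~\ref{c:limit} leaves a gap of one node in the leading constant.
\end{enumerate}

\appendix

\section{Auxiliary lemmas and proofs}

\begin{proofof}{Fact~\ref{f:basic}}
An independent set of $n$ nodes induces $n$ walks. An acyclic set of $n$ nodes induces at most $2^n-1$
walks, since each walk is determined by its set of nodes. Only the bound $2\alpha(G)(1+\log_2N)$
remains. Let $A$ induce at most $N$ walks, and split it into at most $1+\log_2N$ classes according to
$\lfloor\log_2z_i\rfloor$. By (\ref{e:walks}), a node has at most one in-neighbor in its own class. An
acyclic graph with indegrees at most one is a forest, hence bipartite. So each class has at most
$2\alpha(G)$ nodes.
\end{proofof}

\begin{proofof}{Lemma~\ref{l:comb}}
Let $A$ induce $Z\le1/\eta$ walks, and set $p_i=z_i/Z$ on $A$ and $p_i=0$ elsewhere. By (\ref{e:walks}),
each $i\in A$ has $q_i(p)+\eta\le(2z_i-1)/Z+1/Z=2p_i$. Hence $Q_\eta(G,p)\ge|A|/2$.

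For the upper bound we use the deletion method (see, e.g.,~\cite{AS}). Fix $p$, and write $q_i=q_i(p)$
and $c_i=q_i+\eta\le2$. Put each node $i$ in a random set $U$ independently with probability
$p_i/(4c_i)$. Let $A$ consist of those $i\in U$ for which
\[
\sum_{j\in U\cap\In(i)}c_j\le q_i\qquad\text{and}\qquad\sum_{j\in U\setminus\{i\}}c_j\le1~.
\]
The two sums are independent of the event $i\in U$, and their means are at most $q_i/4$ and $1/4$. By
Markov's inequality, $\Pr(i\in A)\ge p_i/(8c_i)$. So some outcome has $|A|\ge Q_\eta(G,p)/8$.

Every $i\in A$ satisfies $c_i\ge\eta+\sum_{j\in A\cap\In(i)}c_j$. Thus $c_i$ increases strictly along
the arcs within $A$, and $A$ is acyclic. Induction along a topological order, using (\ref{e:walks}),
gives $\eta z_i\le c_i$. The second condition, applied to any one $i\in A$, gives
$\sum_{j\in A}c_j\le3$. Therefore $A$ induces at most $3/\eta$ walks.
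\end{proofof}

We next record the decomposition of regret into mixability gaps (see, e.g.,~\cite{REGK14}), with bounds
in both directions. For Exp3-SET, let $q_{i,t}=q_i(p_t)$ in the graph $G_t$, and define
\[
X_{i,t}=\ln\frac1{p_{i,t}}~,\quad
g_t=\eta\ip{p_t}{\hl_t}+\ln\sum_{j}p_{j,t}e^{-\eta\hl_{j,t}}~,\quad
v_t=1-p_{1,t}~,\quad H_t=\sum_{j>1}p_{j,t}\hl_{j,t}~.
\]
Jensen's inequality gives $g_t\ge0$. Since $p_{j,t}\hl_{j,t}\le1$ and $\E_t[\hl_t]=\ell_t$, we have
$H_t\le\ip{p_t}{\hl_t}\le K$ and $\E_t[H_t]\le v_t$. The update rule reads
\begin{equation}\label{e:step}
X_{i,t+1}-X_{i,t}=g_t-\eta\bigl(\ip{p_t}{\hl_t}-\hl_{i,t}\bigr)~.
\end{equation}
Summing over $t$ and taking expectations,
\begin{equation}\label{e:identity}
\eta\,\E\sum_{t=1}^T(\ell_{I_t,t}-\ell_{i,t})=\ln K-\E[X_{i,T+1}]+\E\sum_{t=1}^Tg_t~.
\end{equation}

\begin{lemma}\label{l:gap}
For Exp3-SET, $\E_t[g_t]\le\eta^2\min\bigl\{Q_\eta(G_t,p_t),\ K/2,\ (K-1+\eta K)/2\bigr\}$.
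If $\eta K<1$, then also
\[
\E_t[g_t]\ \ge\ \frac{\eta^2}{2}\left(\sum_{i\in V}\frac{\ell_{i,t}^2\,p_{i,t}}{q_{i,t}+\eta}
-\frac{1+(K+2)v_t}{1-\eta K}\right).
\]
\end{lemma}
\begin{proof}
We drop the index $t$. Let $\phi(\zeta)=e^{-\zeta}-1+\zeta$, $\zeta_j=\eta\hl_j$ and
$x=\sum_jp_j(1-e^{-\zeta_j})\in[0,1)$. Then
\[
g=\sum_jp_j\phi(\zeta_j)+x+\ln(1-x)\qquad\text{and}\qquad
\E_t[\phi(\zeta_j)]=q_j\,\phi(\eta\ell_j/q_j)~.
\]
We use the elementary inequalities, for $\zeta\ge0$,
\[
\frac{\zeta^2}{2+\zeta}\le\phi(\zeta)\le\min\Bigl\{\frac{\zeta^2}{1+\zeta},\frac{\zeta^2}{2}\Bigr\}~,
\qquad-\frac{x^2}{2(1-x)}\le x+\ln(1-x)\le-\frac{x^2}{2}~.
\]
Since $\phi$ is increasing, the first two upper bounds follow at once. For the third, note that
$x^2\ge\sum_jp_j^2(1-e^{-\zeta_j})^2\ge\sum_jp_j^2\zeta_j^2(1-\zeta_j)$ and $p_j\zeta_j\le\eta$. Hence
$g\le\frac12\sum_jp_j\zeta_j^2(1-p_j+\eta)$, and we conclude using $\E_t[p_j\zeta_j^2]\le\eta^2$.

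For the lower bound, $q_j\phi(\eta\ell_j/q_j)\ge\eta^2\ell_j^2/(2q_j+2\eta)$. Moreover $x\le\eta K$ and
$x\le\eta(1+H)$, where $\E_t[(1+H)^2]\le1+(K+2)v$.
\end{proof}

\begin{proofof}{Theorem~\ref{t:upper}}
The first claim follows from (\ref{e:identity}), $X_{i,T+1}\ge0$, and Lemmas~\ref{l:gap}
and~\ref{l:comb}. For the second, if $M<\ln K$ then $T\le M\le\sqrt{M\ln K}$. Otherwise
$\eta=\sqrt{(\ln K)/M}$. If $3/\eta>T$, then $T<3\sqrt{M/\ln K}\le9\sqrt{M\ln K}$. In both cases we are
done, as the regret is at most $T$. In the remaining case $\mas_{3/\eta}(G_t)\le m_t$, and the first
claim applies.
\end{proofof}

\begin{proofof}{Theorem~\ref{t:steer}}
Let $k\in A$ have no arc to another node of $A$, and let $B=A\setminus\{k\}$. Define a distribution $y$
by $y_i=z_i/(8N)$ for $i\in B$, $y_i=0$ for $i\notin A$, and $y_k=1-\sum_{i\in B}y_i\ge7/8$. Every
$i\in B$ has $k\notin\In(i)$, and therefore
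\begin{equation}\label{e:target}
q_i(y)\le2y_i\qquad\text{and}\qquad\frac1{8N}\le y_i\le\frac18~.
\end{equation}
The adversary can compute $p_t$ from $I_1,\dots,I_{t-1}$. It sets $\ell_{k,t}=1/2$, and
$\ell_{i,t}=\Ind{p_{i,t}>y_i}$ for all $i\ne k$.

Let $d_t=\sum_{i\ne k}|p_{i,t}-y_i|$. Since $p_t-y$ sums to zero,
\[
\ip{p_t-y}{\ell_t}=\sum_{i\ne k}(p_{i,t}-y_i)\bigl(\ell_{i,t}-\tfrac12\bigr)=\frac{d_t}2~.
\]
Averaging the comparison action according to $y$ gives
$R_T\ge\E\sum_t\ip{\pi_t-y}{\ell_t}\ge\frac12\E\sum_td_t-\Gamma$. As $R_T\ge0$, we get
\[
\Delta:=\E\sum_{t=1}^T(d_t+\gamma_t)\ \le\ 3(R_T+\Gamma)~.
\]
If $\Delta\ge T/(8N)$ the theorem follows, so assume $\Delta<T/(8N)$.

We have $|p_{k,t}-y_k|\le d_t$, so the total variation distance between $\pi_t$ and $y$ is at most
$d_t+\gamma_t$. Using a maximal coupling in each round, conditionally on the past, we obtain independent
draws $J_1,\dots,J_T$ from $y$ such that $\sum_t\Pr(I_t\ne J_t)\le\Delta$.

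Fix $i\in B$ and let $s=\lfloor1/(8y_i)\rfloor$. By (\ref{e:target}), $1\le s\le N$ and
$1/16\le sy_i\le1/8$. For $t\le T-s$, let $F_t$ be the event that none of $I_t,\dots,I_{t+s-1}$ reveals
$i$ and at least $s/2$ of them equal $k$. The probability that one of $J_t,\dots,J_{t+s-1}$ reveals $i$
is at most $2sy_i\le1/4$. By Markov's inequality, the probability that more than $s/2$ of them differ
from $k$ is at most $1/4$. Each round lies in at most $s$ of these windows, so
\begin{equation}\label{e:windows}
\sum_{t=1}^{T-s}\Pr(F_t)\ \ge\ \frac{T-s}{2}-s\Delta\ \ge\ \frac T4-N\Delta\ \ge\ \frac T8~.
\end{equation}

We now show that on $F_t$ the player is off target at one end of the window. Let
\[
r_t=\frac{p_{i,t}}{p_{k,t}}~,\qquad
e_{i,t}=\Bigl|\frac{p_{i,t}}{y_i}-1\Bigr|+\Bigl|\frac{p_{k,t}}{y_k}-1\Bigr|~,\qquad
\theta=\min\Bigl\{\frac12,\frac{\eta s}{20}\Bigr\}~.
\]
On $F_t$, iterating (\ref{e:restless}) gives $r_{t+s}\ge\min\{1,r_te^{\eta s/4}\}$. Suppose that
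$e_{i,t}$ and $e_{i,t+s}$ are both at most $\theta$. Since $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$, both
$\ln r_t$ and $\ln r_{t+s}$ are within $2\theta$ of $\ln(y_i/y_k)$. Then $r_{t+s}\le e/7<1$ and
$\ln(r_{t+s}/r_t)\le4\theta<\eta s/4$, a contradiction. Hence $e_{i,t}+e_{i,t+s}>\theta$ on $F_t$, and
(\ref{e:windows}) yields
\[
2\,\E\sum_{t=1}^Ty_ie_{i,t}\ \ge\ \frac T8\,\theta y_i\ \ge\
\frac T8\min\Bigl\{\frac1{16N},\frac{\eta}{320}\Bigr\}~.
\]
Finally, $\sum_{i\in B}y_ie_{i,t}\le d_t+d_t/7\le2d_t$. Summing over the $n$ nodes of $B$ gives
$4\Delta\ge\frac{nT}{8}\min\{\frac1{16N},\frac\eta{320}\}$, and so
$\Delta\ge T\min\{\eta n,1/N\}/10240$. The theorem follows because $3\cdot10240<2^{15}$.
\end{proofof}

The next lemma gives the cost of learning slowly or of exploring too much.

\begin{lemma}\label{l:slow}
For every Exp3 variant there is a constant loss vector on which, whatever the graphs, the regret is at
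least $\max\bigl\{\gamma T/2,\ \frac1{28}\min\{T,(\ln K)/\eta\}\bigr\}$.
\end{lemma}
\begin{proof}
Choose $k$ with $u_k\le1/2$. Give loss $0$ to $k$ and loss $1$ to all other actions. By (\ref{e:est}),
$\hl_{k,t}=0$ almost surely. Let $\bar L_t=\frac1K\sum_i\sum_{s<t}\hl_{i,s}$, so that
$\E[\bar L_t]\le t-1$. By Jensen's inequality, $1/p_{k,t}\ge Ke^{-\eta\bar L_t}$. If
$t-1\le(\ln K)/(4\eta)$, Markov's inequality shows that $p_{k,t}\le K^{-1/2}$ with probability at least
$1/2$, and so $\E[1-p_{k,t}]\ge1/7$. The regret $\sum_t\E[1-\pi_{k,t}]$ is therefore at least
\[
(1-\gamma)\,\frac17\min\Bigl\{T,\frac{\ln K}{4\eta}\Bigr\}+\gamma\,\frac T2~,
\]
which implies both bounds.
\end{proof}

\begin{proofof}{Theorem~\ref{t:main}}
The upper bound is Theorem~\ref{t:upper}. For the lower bound, let $m=\mas_T(G)$,
$\rho=\sqrt{mT\ln K}$ and $N=KT^{1/16}\le T^{5/16}$. Then $T\ge2N$. Since
$m\ln K\le K^{3/2}\le T^{3/8}$, we also have $\rho\le T^{11/16}\le T/N$.

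We first find a set as in Theorem~\ref{t:steer} with this $N$ and with $n\ge m/32$. If $m<32$, take two
nodes that do not form a cycle, each with weight $1$. They exist because $G$ is not complete. Otherwise,
take $m$ nodes inducing at most $T$ walks, with the weights $z_i\in[1,T]$ of (\ref{e:walks}). One of the
intervals $[T^{j/16},T^{(j+1)/16}]$, $j=0,\dots,15$, contains the weights of at least $m/16$ nodes. Keep
only these nodes and divide their weights by $T^{j/16}$. The new weights satisfy the hypotheses of
Theorem~\ref{t:steer}, and $n\ge m/16-1\ge m/32$.

If $\eta\le(\ln K)/\rho$, then Lemma~\ref{l:slow} gives $R_T\ge\rho/28$. Otherwise
$\eta nT/2\ge\rho/64$. The player is $(\eta/2)$-restless with budget $\gamma T$, and $\gamma T\le2R_T$
by Lemma~\ref{l:slow}. Theorem~\ref{t:steer} then gives $3R_T\ge2^{-15}\rho/64$.
\end{proofof}

\begin{proofof}{Corollary~\ref{c:tuned}}
We check that both algorithms are $\eta$-restless for $\eta=\frac12\sqrt{(\ln K)/(KT)}$, with budget
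$4\sqrt{T\ln K}$.

On the total order the greedy dominating set is $\{K\}$, so Exp3-DOM runs a single instance. In phase
$r=0,1,\dots$ its learning and exploration rates both equal $\sqrt{2^{-r}\ln K}$, capped at $1$. The
phase ends, and the weights are reset, when a running sum exceeds $2^r$. This sum has one term per
round, and each term lies in $[1,K]$. If round $t$ is in phase $r$, it follows that
$t/4\le2^r\le2KT$. Hence the learning rate is always at least $\eta$, and
$\sum_t\gamma_t\le\sum_t2\sqrt{(\ln K)/t}\le4\sqrt{T\ln K}$. A reset makes all odds equal to $1$, which
is consistent with (\ref{e:restless}).

Exp3-IX has $\gamma_t=0$ and $p_{i,t}\propto\exp(-\eta_t\sum_{s<t}\hl_{i,s})$, with parameters
\[
\eta_t=\beta_t=\sqrt{\frac{\ln K}{K+\sum_{s<t}Q_{\beta_s}(G,p_s)}}~.
\]
These are nonincreasing and lie in $[2\eta,1]$ for $t\le T$. If $i$ is unobserved in round $t$, then
$r_t=p_{i,t}/p_{k,t}$ satisfies $\ln r_{t+1}=(\eta_{t+1}/\eta_t)\ln r_t+\eta_{t+1}\hl_{k,t}$. This is
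nonnegative if $r_t\ge1$, and is at least $\ln r_t+\eta\,\ell_{k,t}\Ind{I_t=k}$ otherwise.

Now apply Theorem~\ref{t:steer} with $A=V$ and $N=2^K\le T^{1/4}$. We obtain
\[
R_T\ge2^{-15}\min\bigl\{\eta(K-1)T,\ T^{3/4}\bigr\}-4\sqrt{T\ln K}~.
\]
Since $T^{3/4}\ge\sqrt{KT\ln K}$, this is $\Omega(\sqrt{KT\ln K})$ for large $K$.
\end{proofof}

The proofs of Theorems~\ref{t:const} and~\ref{t:obl} use constant losses of the form
$\ell_{i,t}=\mu+\eta\lambda_i$, where $0=\lambda_1<\lambda_2<\dots<\lambda_K$. For such losses,
(\ref{e:step}) and Lemma~\ref{l:gap} give
\begin{equation}\label{e:drift}
\E_t[X_{i,t+1}-X_{i,t}]=\E_t[g_t]-\eta^2\sum_j\lambda_jp_{j,t}+\eta^2\lambda_i\ \le\ \eta^2(K/2+\lambda_i)~.
\end{equation}
The regret equals $\eta\,\E\sum_t\sum_j\lambda_jp_{j,t}$, so (\ref{e:identity}) gives, for $i<K$,
\begin{equation}\label{e:tail}
\frac1T\sum_{t=1}^T\E\sum_{j>i}p_{j,t}\ \le\ \frac{\ln K+\eta^2TK/2}{\eta^2T\,\lambda_{i+1}}~.
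\end{equation}

\begin{proofof}{Theorem~\ref{t:const}}
Let $m=\mas(G)$. Number the actions so that $\{1,\dots,m\}$ is acyclic and its arcs go from larger to
smaller indices. Then $\In(i)\subseteq\{i+1,\dots,K\}$ for all $i\le m$. Let $C=\ln K+\tau_1K/2$ and
$b=e^{-C-1}$. Fix $\eps\in(0,1/2)$, and define recursively
\[
\lambda_1=0~,\qquad a_i=\exp\Bigl(-\frac{C+\tau_1\lambda_i}{\eps}\Bigr)~,\qquad
\lambda_{i+1}=\lambda_i+\frac{C}{\tau_0\,\eps^2a_i}~.
\]
These numbers do not depend on $T$. Since $\eta\le\sqrt{\tau_1/T}$, for large $T$ we have $T\ge1/\eps$
and $\eta\le\min\{\eps/\lambda_K,\ \eps a_K,\ \eps/K,\ b\}$. Take $\mu=1-\eta\lambda_K$, so that all
losses lie in $[1-\eps,1]$. In this proof, $\mathcal{O}(\cdot)$ hides constants that depend only on $K$,
$\tau_0$ and $\tau_1$.

We first show that each action $i\le m$ is revealed mostly by itself. By (\ref{e:drift}),
$\E[X_{i,t}]\le C+\tau_1\lambda_i$. As $X_{i,t}\ge0$, Markov's inequality gives
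$\Pr(p_{i,t}<a_i)\le\eps$. By (\ref{e:tail}), $\frac1T\sum_t\E\sum_{j>i}p_{j,t}\le\eps^2a_i$, and in
particular $\sum_t\E[v_t]\le\eps^2T$. For $i\le m$,
\[
1-\frac{p_{i,t}}{q_{i,t}+\eta}\ \le\ \Ind{p_{i,t}<a_i}+\frac{\eta+\sum_{j>i}p_{j,t}}{a_i}~,
\]
and the expectation of the right-hand side, averaged over $t$, is at most $3\eps$. The lower bound of
Lemma~\ref{l:gap} therefore gives
\begin{equation}\label{e:gaplow}
\E_t[g_t]\ge\frac{\eta^2}2(m-1-f_t)~,\qquad\text{where } f_t\ge0\text{ and }\sum_t\E[f_t]=\mathcal{O}(\eps T)~.
\end{equation}

Next we control $X_{1,t}$. We use a stopping time, because rare events could dominate its mean. Choose a
deterministic round $s\in[(1-\eps)T,T]$ with $\E[v_s]\le\eps$. Let $\sigma$ be the first round $t\le s$
with $p_{1,t}<b$, and let $\sigma=s$ if there is none. Write
\[
\delta_t=X_{1,t+1}-X_{1,t}=\ln\Bigl(p_{1,t}+\sum_{j>1}p_{j,t}\,e^{\eta(\hl_{1,t}-\hl_{j,t})}\Bigr)~.
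\]
Jensen's inequality gives $\delta_t\ge-\eta H_t$. For $t<\sigma$ we have $\hl_{1,t}\le1/b$, so
$\delta_t\le v_t(e^{\eta/b}-1)\le2\eta v_t/b\le2$. Hence $\E_t[\delta_t^2]\le\eta^2(K+4/b^2)v_t$ for
$t<\sigma$, and the stopped martingale $W=\sum_{t<\sigma}(\delta_t-\E_t[\delta_t])$ has
$\E[W^2]=\mathcal{O}(\eps^2)$. By (\ref{e:drift}), $X_{1,\sigma}\le C+W$. It follows that
\[
\Pr(p_{1,\sigma}<b)\le\Pr(W>1)=\mathcal{O}(\eps^2)~.
\]
We always have $X_{1,\sigma}\le C+3$. If $p_{1,\sigma}\ge b$, then $\sigma=s$ and
$X_{1,\sigma}\le v_s/b$. Therefore $\E[X_{1,\sigma}]=\mathcal{O}(\eps)$ and
$\E[\sigma-1]\ge(1-\mathcal{O}(\eps))T$.

Every round contributes a nonnegative amount to the regret, so we may discard the rounds $t\ge\sigma$.
By the equality in (\ref{e:drift}) for $i=1$, and by (\ref{e:gaplow}), $\eta$ times the regret is at least
\[
\E\sum_{t<\sigma}\eta^2\sum_j\lambda_jp_{j,t}
=\ln K-\E[X_{1,\sigma}]+\E\sum_{t<\sigma}\E_t[g_t]
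\ \ge\ \ln K+\frac{\eta^2T}{2}(m-1)-\mathcal{O}(\eps)~.
\]
It remains to choose $\eps$ so that the last term is at most $\xi$.
\end{proofof}

\begin{proofof}{Corollary~\ref{c:limit}}
The upper bound with $\mas(G)$ is (\ref{e:old}). The one with $K-1$ follows from (\ref{e:identity}) and
the third bound of Lemma~\ref{l:gap}, taking $\eta=\sqrt{2(\ln K)/((K-1)T)}$.

For the lower bound we may assume $\mas(G)\ge2$. If $\eta^2T<\tau_0$, Lemma~\ref{l:slow} gives
$R_T\ge\frac1{28}\min\{T,\sqrt{T/\tau_0}\,\ln K\}$. If $\eta^2T>\tau_1$, Theorem~\ref{t:steer} with
$n=1$ and $N=2$ gives $R_T\ge2^{-15}\min\{\sqrt{\tau_1T},T/2\}$. Fix $\tau_0$ small enough and $\tau_1$
large enough that both bounds exceed $\sqrt{2KT\ln K}$ for large $T$. For the remaining values of
$\eta$, Theorem~\ref{t:const} and the inequality of arithmetic and geometric means give
$R_T\ge\sqrt{2(\mas(G)-1)\,T(\ln K-\xi)}$ for large $T$. Now let $\xi\to0$.
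\end{proofof}

\begin{proofof}{Theorem~\ref{t:obl}}
If $\eta^2TK\le\ln K$, the result follows from Lemma~\ref{l:slow}. Assume then that $\ln K<\eta^2TK$, so
that it suffices to prove regret $\Omega(\eta KT)$. Take $\mu=1/2$, and for $i\ge2$ let
$\lambda_i=K^{4i}$ and $\theta_i=K^{-4i-2}$. The assumptions on $T$ and $\eta$ give
$K\le T^{1/64}$, $\eta\lambda_K\le T^{-1/8}$ and $\eta\le\theta_K$. In particular, all losses lie in
$[1/2,1]$. In this proof all hidden constants are absolute.

\begin{claim}\label{cl:occ}
For every $i\ge2$, $\ \frac1T\sum_t\Pr(p_{i,t}<\theta_i)=\mathcal{O}(1/K)$.
\end{claim}
\begin{proofof}{Claim~\ref{cl:occ}}
Write $X_t=X_{i,t}$. For every level $L\ge0$,
\[
\min\{X_{t+1},L\}-\min\{X_t,L\}\ \le\ \Ind{X_t\le L}\bigl(X_{t+1}-X_t-(X_{t+1}-L)^+\bigr)~.
\]
The left-hand sides sum to at least $-\ln K$. Taking expectations and using (\ref{e:drift}),
\begin{equation}\label{e:overshoot}
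\E\sum_{t=1}^T\Ind{X_t\le L}\,(X_{t+1}-L)^+\ \le\ \ln K+\eta^2T(K/2+\lambda_i)\ \le\ 2\eta^2T\lambda_i~.
\end{equation}
By (\ref{e:drift}) we also have $\E[X_t]\le2\eta^2T\lambda_i$.

Let $L_0=\ln(1/\theta_i)$ and $L_{j+1}=L_j+\eta e^{L_j}/8$. Condition on the first $t-1$ rounds, and
suppose that $L_j<X_t\le L_{j+1}$. With probability at least $e^{-X_t}/K$, action $i$ is moved to the top
and played. In that case $q_{i,t}=p_{i,t}$, and (\ref{e:step}) gives
$X_{t+1}-X_t\ge\eta e^{X_t}/2-\eta K\ge\eta e^{X_t}/4$. Then $X_{t+1}-L_{j+1}\ge\eta e^{X_t}/8$. So the
conditional mean of $(X_{t+1}-L_{j+1})^+$ is at least $\eta/(8K)$, and (\ref{e:overshoot}) yields
\[
\frac1T\sum_{t=1}^T\Pr(L_j<X_t\le L_{j+1})\ \le\ 16K\eta\lambda_i\qquad\text{for every }j\ge0~.
\]

It remains to count the intervals. The numbers $\nu_j=8e^{-L_j}/\eta$ satisfy $\nu_0=8\theta_i/\eta$ and
$\nu_{j+1}=\nu_je^{-1/\nu_j}\le\nu_j^2/(1+\nu_j)$. They decrease by at least $1/2$ per step while they
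exceed $1$. One further step brings them to at most $1/2$, and after that $\nu_{j+1}\le\nu_j^2$. Hence
for some $j=\mathcal{O}(\theta_i/\eta+\ln T)$ we have $\nu_j\le2^{-T}$, and so $L_j\ge T\ln2$. By
Markov's inequality, $\Pr(X_t>T\ln2)\le3\eta^2\lambda_i$. Altogether, the average in the claim is
$\mathcal{O}(K\lambda_i\theta_i+K\eta\lambda_i\ln T)=\mathcal{O}(1/K)$.
\end{proofof}

By (\ref{e:tail}), $\frac1T\sum_t\E\sum_{j>i}p_{j,t}\le2K/\lambda_{i+1}$. For $i=1$ this says that
$\frac1T\sum_t\E[v_t]\le2K^{-7}$. For $2\le i\le K/2$, together with Markov's inequality and
Claim~\ref{cl:occ}, it shows that the event $p_{i,t}\ge\theta_i\ge\sum_{j>i}p_{j,t}$ has probability
$1-\mathcal{O}(1/K)$ on average over $t$. Independently of $p_t$, with probability at least $1/2$ the
action moved to the top has index at least $i$, and then $\In(i)\subseteq\{i+1,\dots,K\}$. When both
events occur, $q_{i,t}+\eta\le3p_{i,t}$. Hence $\sum_t\E[Q_\eta(G_t,p_t)]=\Omega(KT)$. Since all losses
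are at least $1/2$, Lemma~\ref{l:gap} gives $\E\sum_tg_t=\Omega(\eta^2KT)$ for large $K$.

By (\ref{e:identity}), it remains to show that $\E[X_{1,T+1}]\le\ln K$. Let $Y_t=1/p_{1,t}$. Action $1$
is always observed, so $\hl_{1,t}=1/2$ and
$Y_{t+1}-1=Y_t\sum_{j>1}p_{j,t}\,e^{\eta/2-\eta\hl_{j,t}}$. We have
$\E_t[e^{-\eta\hl_{j,t}}]\le e^{-\eta\ell_{j,t}}+\eta^2/(2p_{j,t})$, as well as $e^{\eta/2}\le2$ and
$\eta^2\lambda_2\le1$. Therefore
\[
\E_t[Y_{t+1}]-1\ \le\ \bigl(1-\eta^2\lambda_2/2\bigr)(Y_t-1)+\eta^2KY_t~.
\]
Since $Y_1=K$ and $\lambda_2=K^8$, induction gives $\E[Y_t]\le K$ for all $t$. Jensen's inequality then
gives $\E[X_{1,T+1}]\le\ln K$.
\end{proofof}

\end{document}
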